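# Counting the Equivalence Classes of Intervention-Only Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Intervention-only causal discovery learns a directed acyclic graph (DAG) by recording which variables respond to which interventions. Mazaheri, Zhang and Uhler showed that interventions on up to $k$ nodes identify a DAG up to its $k$-robust transitive closure, and set out to quantify the adjacency information that such interventions carry. We measure this information by counting the equivalence classes on $n$ labelled nodes. For $2\le k=o(n)$, their number $N(n,k)$ satisfies

$$\log_2 N(n,k)=\frac{n^2}{4}+\Big(\frac12+o(1)\Big)\,D\,n\log_2\frac nk ,$$

where $D$ is the largest integer with $\Pr[\mathrm{Bin}(D,1/2)\ge k]\le 1/n$. The second term changes behavior at $k=\log_2 n$: below this point $D=k-1$, and far above it $D\sim 2k$. Interventions on $o(n)$ nodes therefore distinguish asymptotically half of the bits that describe a DAG. The fraction tends to one exactly when $k\ge(1/2-o(1))n$, and just below this threshold the deficit is cubic, with a constant that we determine. These counts limit every algorithm that uses only change sets, and every guarantee that assumes only nonparametric intervention-immediacy faithfulness. The case $k=1$ is the classical enumeration of partial orders.

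## 1. Introduction

**Intervention-Only Causal Discovery** Conditional independence tests can miss a causal edge when several paths cancel. Mazaheri et al. (2025; 2026) avoid this problem by using *change sets*, which list the variables that respond when one intervention is added to others. Their faithfulness assumptions constrain only direct effects that have no competing path. With interventions on at most $k$ nodes, their $k$-RIC algorithm returns the $k$-robust transitive closure of the true DAG. DAGs with the same closure form an equivalence class.

**Motivation** Multi-node interventions are expensive, so it matters what each additional target buys. A stated goal of Mazaheri et al. (2025) is to quantify how skeletal information depends on the cardinality of interventions. Their equivalence classes say which pairs of a given DAG remain unresolved. They leave open how many DAGs can be told apart.

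Let $N(n,k)$ be the number of classes on $n$ labelled nodes, and take logarithms in base 2. For $k=1$ the classes are partial orders, and Kleitman & Rothschild (1975) proved

$$\log N(n,1)=n^2/4+3n/2+O(\log n).$$

For $k=n$ every DAG is its own class, so $\log N(n,n)=n^2/2+O(n\log n)$. We study how the count passes from the first value to the second. We know of no earlier estimate for intermediate $k$.

### 1.1. Contributions

In Section 3, we show that each class contains exactly one *$k$-reduced* DAG. We also show that $N(n,k)$ is the largest number of DAGs that a change-set algorithm can be guaranteed to recover. In Section 4, we count the classes for interventions of sublinear cardinality.

**Theorem 1.1** (informal). *For $2\le k=o(n)$,*

$$\log N(n,k)=\frac{n^2}{4}+(\phi+o(1))\,(k-1)\,n\log\frac nk .$$

*Here $\phi=1/2$ when $k<\log n$. Beyond that point, $\phi$ is an explicit function of $k/\log n$ that increases from $1/2$ to $1$.*

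For bounded $k$, each additional target thus adds $(1/2+o(1))n\log n$ bits, out of about $n^2/4$ that are missing. In Section 5, we find the cardinality at which the missing information vanishes.

**Theorem 1.2** (informal). *For small fixed $\varepsilon>0$, $k=\lfloor(1/2-\varepsilon)n\rfloor$ and large $n$,*

$$\log N(n,k)=\frac{n^2}{2}-\Big(\frac{2\log e}{3}+O(\sqrt\varepsilon)\Big)\varepsilon^3n^2 .$$

*For $k\ge n/2+\sqrt{n\ln n}$, almost every DAG is alone in its class.*

Our constructions use a single topological order. Both displayed formulas therefore also hold when the order is known, so they measure skeletal information. Related work is discussed in Appendix A, and the longer proofs are in Appendices B and C.

## 2. Preliminaries

### 2.1. Notation

A DAG $\mathcal G=(\mathbf V,\mathbf E)$ has $n$ labelled vertices, written $u,v,w,\dots$. Bold letters denote vertex sets, and $\mathcal G\setminus\mathbf Z$ is $\mathcal G$ with $\mathbf Z$ deleted. The *skeleton* is the underlying undirected graph. We write $H$ for binary entropy and $\binom{m}{\le s}=\sum_{i\le s}\binom mi$. Recall that $\binom m{\le s}\le(em/s)^s$ for $1\le s\le m$.

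A directed path is *indirect* if it has an internal vertex. Let $\kappa_{\mathcal G}(u,v)$ be the maximum number of internally disjoint indirect paths from $u$ to $v$. By Menger's theorem, this is also the minimum size of a subset of $\mathbf V\setminus\{u,v\}$ that meets all such paths.

### 2.2. Change Sets and Robust Closures

We recall the framework of Mazaheri et al. (2025; 2026). The conditional change set $\mathrm{CHG}(u\mid\mathbf Z)$ consists of the variables that change when an intervention on $u$ is added to an intervention on $\mathbf Z$. A cardinality limit of $k$ means $|\mathbf Z|<k$. The framework has two versions.

- In the linear Gaussian version, a change is a shift of the mean by more than $\lambda\gamma$. The model is *$\lambda$-strong intervention-adjacency (IA) faithful*: all edge coefficients exceed $\lambda$ in absolute value. Interventions are *$\gamma$-significant*: they move their target more than $\gamma$ from its mean.
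- In the nonparametric version, each variable has one available hard intervention, and a change is any change of marginal distribution. The model is *intervention-immediacy (II) faithful*: if $u\to v$ is the only directed path from $u$ to $v$ in $\mathcal G\setminus\mathbf Z$, then $v$ changes when we additionally intervene on a set that contains $u$ and is disjoint from $\mathbf Z$.

The *$k$-robust transitive closure* $\mathrm{TC}_k(\mathcal G)$ adds the edge $u\to v$ to $\mathcal G$ whenever $\kappa_{\mathcal G}(u,v)\ge k$. Two DAGs are *$k$-equivalent* if they have the same closure, and $N(n,k)$ is the number of $k$-equivalence classes.

## 3. Intervention Equivalence Classes

It is easier to count the sparsest members of the classes than their closures.

**Definition 3.1.** A DAG $\mathcal G$ is *$k$-reduced* if every edge $u\to v$ satisfies $\kappa_{\mathcal G}(u,v)<k$.

For $k=1$, these are the transitive reductions of Aho et al. (1972).

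**Lemma 3.2.** *DAGs $\mathcal G$ and $\mathcal G'$ are $k$-equivalent if and only if $\mathcal G\setminus\mathbf Z$ and $\mathcal G'\setminus\mathbf Z$ have the same reachability relation for every $|\mathbf Z|<k$. Each class contains exactly one $k$-reduced DAG, which is a subgraph of every member.*

*Proof.* The edge $u\to v$ belongs to $\mathrm{TC}_k(\mathcal G)$ exactly when $u$ still reaches $v$ after deleting any fewer than $k$ other vertices. Hence the reachability relations determine the closure. For the same reason, $\mathrm{TC}_k(\mathcal G)\setminus\mathbf Z$ and $\mathcal G\setminus\mathbf Z$ have the same reachability when $|\mathbf Z|<k$. This proves the first claim.

Let $\mathcal R$ consist of the edges $u\to v$ of $\mathcal G$ with $\kappa_{\mathcal G}(u,v)<k$. These are exactly the pairs that are cover relations in the reachability order of some $\mathcal G\setminus\mathbf Z$ with $|\mathbf Z|<k$. Thus $\mathcal R$ depends only on the class. It belongs to the class, because cover relations generate a finite partial order. It is $k$-reduced, and it equals $\mathcal G$ when $\mathcal G$ is $k$-reduced. □

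So $N(n,k)$ counts $k$-reduced DAGs, and it is nondecreasing in $k$.

Say that an algorithm is *guaranteed to recover* $\mathcal G$ if it outputs $\mathcal G$ with probability greater than $1/2$ on every admissible model with that graph. The $k$-RIC algorithm is guaranteed to recover the $N(n,k)$ DAGs that equal their own closure (Mazaheri et al., 2026, Theorem 5.6). This number cannot be improved.

**Proposition 3.3.** *An algorithm that intervenes on at most $k$ nodes at a time is guaranteed to recover at most $N(n,k)$ DAGs in each of the following settings:*

1. *it sees only conditional change sets, in the linear Gaussian version;*
2. *it sees entire interventional distributions, and all II faithful models are admissible.*

*Proof.* By Lemma 3.2, it suffices to give each DAG a model whose observations depend only on reachability after fewer than $k$ deletions.

For (1), give every edge the coefficient $\max(1,2\lambda)$, give every noise term mean $2\gamma$, and use knockouts to $0$. Every variable that is not knocked out has mean at least $2\gamma$, and no paths cancel. So $\mathrm{CHG}(u\mid\mathbf Z)$ consists of $u$ and its descendants in $\mathcal G\setminus\mathbf Z$.

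For (2), let each variable be a subset of $\mathbf V$, equal to the union of its parents' values. An intervention on $u$ sets its value to $\{u\}$. Under an intervention on $\mathbf S$, the value of $v\notin\mathbf S$ is the set of $u\in\mathbf S$ that reach $v$ in $\mathcal G\setminus(\mathbf S\setminus\{u\})$. This model is II faithful: a previously unintervened child of a new target acquires the label of a new target. □

The restrictions matter. In linear models, the magnitudes of effects identify more than change sets do (Hyttinen et al., 2012). The model in (2) is deterministic, which II faithfulness allows but a positivity assumption would exclude.

## 4. Small Interventions

**Definition 4.1.** For $n\ge3$, let $D=D(n,k)$ be the largest integer with $\Pr[\mathrm{Bin}(D,1/2)\ge k]\le1/n$.

Note that $k-1\le D\le 2k-2$.

**Theorem 4.2.** *For every $\eta>0$ there is $c>0$ such that, for all sufficiently large $n$ and all $2\le k\le cn$,*

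$$\Big|\log N(n,k)-\frac{n^2}4-\frac{Dn}2\log\frac nk\Big|\le\eta\,kn\log\frac nk .$$

Theorem 1.1 follows by evaluating $\phi=\lim D/(2k-2)$. We use the standard estimate

$$\Pr[\mathrm{Bin}(d,1/2)\ge k]=2^{-d(1-H(k/d))+O(\log d)}\qquad(k\le d\le2k),$$

and the fact that $(1-H(x))/x$ increases strictly from $0$ to $1$ on $[1/2,1]$.

| Cardinality ($2\le k=o(n)$) | $D$ | $\phi$ |
|---|---|---|
| $k<\log n$ | $k-1$ | $1/2$ |
| $k\sim a\log n$ with $a\ge1$ | $\sim k/x$, where $x\in(1/2,1]$ solves $a(1-H(x))=x$ | $1/(2x)$ |
| $k/\log n\to\infty$ | $\sim2k$ | $1$ |

From now on, write $L=kn\log(n/k)$. It suffices to prove Theorem 4.2 for small $\eta$ with error $O(\eta L)$, where the implied constant is absolute.

### 4.1. Construction

A source with $D$ mediators can have $D$ disjoint indirect paths to a sink. This suggests that a $k$-reduced DAG can afford only $k-1$ mediators per source. However, a typical sink is a child of only half of the mediators. We can therefore allow more of them, and give up the direct edge for the rare pairs that have $k$ indirect paths.

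*Proof of the lower bound in Theorem 4.2.* Partition $\mathbf V$ into sources $\mathbf A$, mediators $\mathbf M$ and sinks $\mathbf B$, with $|\mathbf B|=\lfloor n/2\rfloor$ and $|\mathbf M|=\lceil\eta n\rceil$. Build a DAG in three steps.

1. Give each source exactly $D$ children in $\mathbf M$.
2. Choose any set of edges from $\mathbf M$ to $\mathbf B$.
3. Call $(u,v)\in\mathbf A\times\mathbf B$ *blocked* if at least $k$ children of $u$ are parents of $v$. Choose any set of edges among the unblocked pairs.

Every resulting DAG is $k$-reduced, and different choices give different DAGs.

Fix step 1 and perform step 2 uniformly at random. Each pair is blocked with probability at most $1/n$, so the number $X$ of blocked pairs has mean at most $n$. Jensen's inequality gives $\mathbb E[2^{-X}]\ge2^{-n}$. Therefore

$$N(n,k)\ge\binom{|\mathbf M|}{D}^{|\mathbf A|}2^{|\mathbf M||\mathbf B|+|\mathbf A||\mathbf B|-n}\ge\Big(\frac{\eta n}{2k}\Big)^{D((1/2-\eta)n-1)}2^{\lfloor n^2/4\rfloor-n}.$$

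When $c$ is small in terms of $\eta$, the logarithm of the right side is at least $n^2/4+\frac12Dn\log(n/k)-O(\eta L)$. □

### 4.2. Optimality

The upper bound has three steps. First, a $k$-reduced DAG has few triangles, so most such DAGs are nearly bipartite. Second, we show that exceptional vertices and edge orientations contribute only to the error term. What remains is a sparse graph inside the two sides. Third, we remove from this graph the edges that are cheap to describe. If substantially more than $Dn/2$ edges remain, a negligible fraction of the bipartite graphs between the sides is compatible with them. Appendix B gives the proof.

## 5. Large Interventions

**Theorem 5.1.**

1. *There are absolute constants $C,\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0)$, all sufficiently large $n$, and $k=\lfloor(1/2-\varepsilon)n\rfloor$,*
$$\Big|\log N(n,k)-\frac{n^2}2+\frac{2\log e}3\,\varepsilon^3n^2\Big|\le C\varepsilon^{7/2}n^2 .$$
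2. *If $k\ge n/2+\sqrt{n\ln n}$, then at least a $1-1/n$ fraction of all labelled DAGs are alone in their $k$-equivalence class.*

The proof is in Appendix C. The two theorems together cover every cardinality up to constant factors in the second term.

**Corollary 5.2.** *Uniformly over $2\le k\le n$, we have $\log N(n,k)=n^2/4+\Theta(kn\log(2n/k))$. The ratio $\log N(n,k)/\log N(n,n)$ tends to $1/2$ if and only if $k=o(n)$. It tends to $1$ if and only if $k\ge(1/2-o(1))n$.*

*Proof.* For $k\le cn$, apply Theorem 4.2 with $\eta=1/8$ and use $k/2\le D\le2k$. For larger $k$, use monotonicity and $2^{\binom n2}\le N(n,n)\le n!\,2^{\binom n2}$. This gives the first two claims. The third follows from Theorem 5.1(1) and monotonicity. □

## 6. Conclusion

Single-node change sets distinguish about half of the bits that describe an arbitrary DAG. Raising this fraction takes interventions on linearly many nodes, and raising it to one takes interventions on about half of the nodes. By comparison, the number of Markov equivalence classes is within a constant factor of the number of DAGs (Schmid & Sly, 2022). This gap measures what is given up by using small change-set experiments in place of conditional independence faithfulness.

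Our counts range over all DAGs and are dominated by dense ones, so they do not rule out good performance on sparse networks. Two cases remain open. For $k=\alpha n$ with fixed $0<\alpha<1/2$, we have not determined the limit of $n^{-2}\log N(n,k)$, only the behavior at the two ends of this interval. For fixed $k\ge2$, we have not determined $\log N(n,k)$ to within $O(n)$.

## A. Related Works

**Counting Equivalence Classes** Gillispie & Perlman (2002) enumerated Markov equivalence classes on few nodes, and Schmid & Sly (2022) found the asymptotic behavior of their number. Katz et al. (2019) studied the sizes of interventional Markov equivalence classes. In those settings the skeleton is already determined, whereas here it accounts for the missing information. Korhonen et al. (2024) showed that pairwise connectivity governs the conditioning sets needed to learn undirected graphs, using a closure analogous to $\mathrm{TC}_k$.

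**Asymptotic Enumeration** The closest earlier result is that of Kleitman & Rothschild (1975), for $k=1$. For $k=o(n)$, the leading term $n^2/4$ already follows from the triangle removal lemma and the count of triangle-free graphs by Erdős et al. (1976). The new part of Theorem 4.2 is the second term. The strategy of first proving approximate bipartiteness and then treating the exceptional vertices of an optimal partition is standard; see Balogh et al. (2009).

## B. Upper Bound for Small Interventions

### B.1. Tools and Constants

We use Hoeffding's inequality and four published results.

- **Removal** (Ruzsa & Szemerédi, 1978). For each $\rho>0$ there is $\rho'>0$ such that an $n$-vertex graph with at most $\rho'n^3$ triangles can be made triangle-free by deleting at most $\rho n^2$ edges.
- **Containers** (Balogh et al., 2015; Saxton & Thomason, 2015). For each $\rho'>0$ there is a family of $2^{o(n^2)}$ graphs on $\mathbf V$, each with at most $\rho'n^3$ triangles, such that every triangle-free graph on $\mathbf V$ is a subgraph of a member.
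- **Stability** (Füredi, 2015). A triangle-free graph with at least $n^2/4-s$ edges can be made bipartite by deleting at most $s$ edges.
- **Janson's inequality** (Riordan & Warnke, 2015). Let $E_i$ be increasing events of independent bits. Put $\mu=\sum_i\Pr[E_i]$, and let $\Delta$ be the sum of $\Pr[E_i\cap E_j]$ over ordered pairs $i\ne j$ of dependent events. Then no $E_i$ occurs with probability at most $\exp(-\mu^2/(2(\mu+\Delta)))$.

Let $\eta=1/q$ for an integer $q\ge100$, and put $\theta=\eta^3/8$. Choose $\delta>0$ so that $\binom n{\le\delta n}\le2^{\theta n/4}$. Then choose $\xi>0$ small in terms of $\eta$ and $\delta$, and finally $c>0$ small in terms of all of these. Throughout, $n$ is large and $2\le k\le cn$.

The constants in $O(\cdot)$ are absolute. Those in $O_\eta(\cdot)$ may depend on $\eta$ and $\delta$. Since $\log(n/k)\ge\log(1/c)$, every term $O_\eta(kn)$ below is at most $\eta L$. Also $L\ge n\log n$, because $k\log(n/k)$ increases for $k\le n/e$.

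Each triangle in a DAG consists of an edge $u\to v$ and a path $u\to w\to v$. Hence a $k$-reduced DAG satisfies

$$\#\text{triangles}\le k|\mathbf E|\le kn^2/2. \tag{1}$$

### B.2. Nearly Bipartite Structure

For each $k$-reduced DAG, fix a topological order and a maximum cut $(\mathbf U,\mathbf W)$ of its skeleton. Edges between the two *sides* $\mathbf U$ and $\mathbf W$ are *cross* edges, and the others are *inner* edges. Call the DAG *typical* if:

1. it has at most $\xi n^2$ inner edges;
2. both sides have at least $(1/2-\eta)n$ vertices;
3. it has at most $(1/8+\eta)n^2$ edges;
4. any two sets of at least $\delta n$ vertices on opposite sides are joined by at least $\delta^2n^2/4$ edges.

**Lemma B.1.** *At most $2^{n^2/4}$ of the $k$-reduced DAGs are not typical.*

*Proof.* A skeleton has at most $n!$ acyclic orientations. It therefore suffices to bound the number of skeletons by $2^{(1/4-c_0)n^2}$ for some constant $c_0>0$.

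Suppose condition 1 fails. Choose $\rho\le\xi/4$ with $\binom{n^2}{\le2\rho n^2}\le2^{\xi n^2/4}$. By (1), we can apply removal to the skeleton. Place the result in a container, and apply removal to that container. This shows that all but $2\rho n^2$ edges of the skeleton lie in one of $2^{o(n^2)}$ fixed triangle-free graphs.

That triangle-free graph has fewer than $(1/4-\xi/2)n^2$ edges. Otherwise stability would make the skeleton bipartite after at most $\xi n^2$ deletions. So there are at most $2^{(1/4-\xi/4+o(1))n^2}$ such skeletons.

If condition 1 holds, there are at most $2^n\binom{n^2}{\le\xi n^2}$ choices for the sides and inner edges. If condition 2 fails, there are at most $2^{(1/4-\eta^2)n^2}$ cross graphs. By Hoeffding's inequality and $\xi\le\eta/2$, the fractions of cross graphs that violate conditions 3 and 4 are at most $e^{-2\eta^2n^2}$ and $2^ne^{-\delta^2n^2/8}$. These savings dominate when $\xi$ is small. □

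From now on we consider only typical DAGs. A *hub* is a vertex with more than $\delta n$ inner neighbors. Since the cut is maximum, a hub also has more than $\delta n$ cross neighbors. By condition 4, it lies in at least $\delta^2n^2/4$ triangles. By (1), there are at most $6k/\delta^2$ hubs.

### B.3. Frames and Cores

Divide each side into $q$ *blocks* that are consecutive in the topological order of that side and differ in size by at most one. Every block has between $\eta n/3$ and $\eta n$ vertices. A block is *before* or *after* a vertex if all its members are. Otherwise the vertex *splits* the block. A vertex splits at most one block of the opposite side.

The *frame* $\Phi$ records the sides, the numbered blocks, and how many opposite blocks are before and after each vertex. There are at most $(2q(q+1)^2)^n=2^{O_\eta(n)}$ frames.

Let $F$ be the undirected graph of cross edges. Two vertices on the same side form a *thin pair* if they have fewer than $(1/4-\eta)|\mathbf Y|$ common neighbors in some opposite block $\mathbf Y$. Let $\mathbf X_F$ be the union of a maximal family of disjoint thin pairs, chosen by a fixed rule from $\Phi$ and $F$.

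In what follows, $\Phi$ is fixed and probabilities refer to a uniformly random bipartite graph $F$ between its sides.

**Lemma B.2.** $\mathbb E\big[2^{\theta n|\mathbf X_F|}\big]\le n+1$.

*Proof.* By Hoeffding's inequality, a pair is thin with probability at most $qe^{-2\eta^3n/3}$. These events are independent for disjoint pairs on one side. If $|\mathbf X_F|=x\ge1$, some side has $\lceil x/4\rceil$ disjoint thin pairs. This has probability at most

$$2\big(n^2qe^{-2\eta^3n/3}\big)^{\lceil x/4\rceil}\le2^{-\theta nx}.$$

Summing over $0\le x\le n$ gives the claim. □

The *core* consists of the vertices that are neither hubs nor in $\mathbf X_F$. No two core vertices form a thin pair. In particular, two core vertices on the same side have at least $\eta n/15\ge k$ common neighbors in every opposite block.

**Lemma B.3.** *Let $u$ be a core vertex and $\mathbf Y$ an opposite block. Let $\mathbf R$ be a set of core vertices on the side of $u$, all before $\mathbf Y$. Suppose that for each $v\in\mathbf R$, either $v$ is a child of $u$, or some opposite block is after $u$ and before $v$. Then $|\mathbf R|<5k$. The same holds with all edges and the order reversed.*

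*Proof.* Suppose $|\mathbf R|\ge5k$. Each $v\in\mathbf R$ shares at least $|\mathbf Y|/5$ neighbors in $\mathbf Y$ with $u$. So some child $y\in\mathbf Y$ of $u$ is also a child of $k$ vertices of $\mathbf R$.

Each such vertex $v$ gives a path $u\to v\to y$, or a path $u\to y_v\to v\to y$ through a block between $u$ and $v$. There are at least $k$ choices for each $y_v$, so these vertices can be taken distinct. The edge $u\to y$ then has $\kappa_{\mathcal G}(u,y)\ge k$, a contradiction. □

Let $I$ be the directed graph of inner edges between core vertices. We say that $(\Phi,F,I)$ *occurs* if it arises from some typical DAG. This triple nearly determines the DAG.

**Lemma B.4.** *Each triple $(\Phi,F,I)$ arises from at most $2^{\theta n|\mathbf X_F|/2+O(\eta L)}$ typical DAGs.*

*Proof.* Let $\mathbf X$ be the complement of the core. Three things remain to be specified.

*Inner edges that meet $\mathbf X$.* The hubs and their inner neighborhoods take $O_\eta(kn)$ bits. Each other vertex of $\mathbf X_F$ has at most $\delta n$ inner neighbors, which take at most $\theta n/4$ bits.

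*Orientations of edges that meet $\mathbf X$.* These are determined by recording, for each vertex, how many members of $\mathbf X$ precede it. The number of bits is at most

$$n\log(|\mathbf X|+1)\le\theta n|\mathbf X_F|/4+O_\eta(kn).$$

*Orientations of cross edges within the core.* If $k\ge q$, record the whole topological order, using $n\log n=O(\eta L)$ bits.

Suppose instead that $k<q$. List the core in topological order and divide it into *runs*, which are maximal intervals of vertices on the same side. It suffices to record the index of each core vertex's run.

We claim that, outside four blocks, the core vertices of $\mathbf W$ lie in at most $5k+2$ runs. This is clear if $\mathbf U$ has no core vertex. Otherwise, let $u$ and $u'$ be its first and last core vertices. The blocks of $\mathbf W$ before $u$ meet at most one run in total, and so do those after $u'$. At most two blocks are split by $u$ or $u'$.

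Let $\mathbf Y_1,\dots,\mathbf Y_m$ be the remaining blocks of $\mathbf W$, in order. If $m\le2$, the claim follows. Otherwise, by Lemma B.3, fewer than $5k$ core vertices of $\mathbf U$ lie after $\mathbf Y_1$ and before $\mathbf Y_m$. So $\mathbf Y_2,\dots,\mathbf Y_{m-1}$ together meet at most $5k$ runs. This proves the claim, and the same holds for $\mathbf U$.

Hence all but $8\eta n$ core vertices lie in at most $10k+4$ runs. The number of possible run indexings is at most $n^{10k+4}(10k+5)^nn^{8\eta n}=2^{O(\eta L)}$. □

Write $p(\Phi,I)=\Pr[(\Phi,F,I)\text{ occurs}]$. Lemmas B.1 and B.4, followed by Cauchy–Schwarz and Lemma B.2, give

$$
\begin{aligned}
N(n,k)&\le2^{n^2/4}+2^{n^2/4+O(\eta L)}\sum_{\Phi,I}\mathbb E\Big[2^{\theta n|\mathbf X_F|/2}\,\mathbf 1\{(\Phi,F,I)\text{ occurs}\}\Big]\\
&\le2^{n^2/4+O(\eta L)}\Big(1+\max_\Phi\sum_I\sqrt{p(\Phi,I)}\Big).
\end{aligned}
$$

It remains to prove, for each frame, that

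$$\sum_I\sqrt{p(\Phi,I)}\le2^{\frac12Dn\log(n/k)+O(\eta L)}. \tag{2}$$

### B.4. Counting the Inner Graphs

Consider only graphs $I$ with $p(\Phi,I)>0$, and write $|I|$ for the number of edges. Each edge of $I$ lies in at least $(1/4-\eta)(1/2-\eta)n$ triangles whose third vertex is on the opposite side. Different edges give different triangles. By (1) and condition 3,

$$|I|\le(1+O(\eta))kn\qquad\text{and}\qquad|I|\le2kn. \tag{3}$$

For $1\le m\le2kn$, the number of directed graphs with at most $m$ edges is at most

$$(en^2/m)^m\le2^{m\log(n/k)+O(kn)}. \tag{4}$$

If $k\ge\eta^{-2}\log n$, Hoeffding's inequality gives $D\ge\lfloor(2-2\eta)k\rfloor$. Then (3) and (4) already prove (2). **For the rest of this section, assume $k<\eta^{-2}\log n$.**

**Lemma B.5.** *Each $I$ has a subgraph $J$, chosen by a fixed rule, whose skeleton has maximum degree at most $n^{1-\eta}$ and contains no $K_{q,q}$. As $I$ varies, the remainder $I\setminus J$ takes at most $2^{O(\eta L)}$ values.*

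*Proof.* First remove the edges at vertices of degree greater than $n^{1-\eta}$. By (3), there are at most $4kn^\eta$ such vertices. The removed edges can therefore be chosen in at most

$$2^n\binom{\lceil 8kn^{1+\eta}\rceil}{\le2kn}=2^{O(\eta L)}$$

ways. Next remove copies of $K_{q,q}$ one at a time until none remains. At most $2kn/q^2$ copies are removed. Each one, with its orientation, takes $2q\log n+q^2$ bits, for a total of $O(\eta L)$. □

Call $I$ *heavy* if $|J|\ge(D+20\eta k)n/2$. By (4) and Lemma B.5, the number of graphs $I$ that are not heavy is within the bound (2). To treat heavy graphs, we first show that the binomial tail grows quickly beyond $D$.

**Lemma B.6.** *Let $d^*=\lfloor D+\eta k\rfloor+1$. There is $\zeta=\zeta(\eta)\in(0,\eta)$ such that $\Pr[\mathrm{Bin}(d^*,1/2)\ge k]\ge n^{-1+\zeta}$.*

*Proof.* Put $f(d)=\Pr[\mathrm{Bin}(d,1/2)\ge k]$. If $k\le\frac12\log n$, then $f(d^*)\ge f(k)\ge n^{-1/2}$. If $d^*\ge2k$, then $f(d^*)\ge1/2$.

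In the remaining case, $k>\frac12\log n$ and $D<(2-\eta)k$. For $k\le d\le(2-\eta/2)k-1$, comparing binomial probabilities term by term gives

$$\frac{f(d+1)}{f(d)}\ge\frac{d+1}{2(d+1-k)}\ge1+\frac\eta4 .$$

Apply this from $D+1$ up to $\lfloor D+\eta k/2\rfloor$, and use $f(D+1)>1/n$. We obtain $f(d^*)\ge n^{-1}(1+\eta/4)^{\eta k/2-2}$, which suffices. □

**Lemma B.7.** *If $I$ is heavy, then $p(\Phi,I)\le\exp(-n^{1+\zeta/2})$.*

*Proof.* We find many cross pairs that may acquire $k$ indirect paths, and show that a random $F$ is very unlikely to avoid all the resulting violations.

*Step 1: exposed pairs.* For an ordered pair $(u,v)$ on opposite sides, define

$$
\begin{aligned}
\mathbf S_{uv}&=\{w:\ u\to w\in J\text{ and the block of }v\text{ is after }w\},\\
\mathbf T_{uv}&=\{w:\ w\to v\in J\text{ and the block of }u\text{ is before }w\},
\end{aligned}
$$

and put $d_{uv}=|\mathbf S_{uv}|+|\mathbf T_{uv}|$. These quantities depend only on $\Phi$ and $J$. We may therefore bound them using any one typical DAG with frame $\Phi$ and inner graph $I$.

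Lemma B.3 gives $d_{uv}\le10k$. If $d_{uv}>0$, then $u$ precedes $v$, so at most $n^2/4$ ordered pairs have $d_{uv}>0$.

Consider an edge $u\to w$ of $J$. No opposite block is after $u$ and before $w$, since it would supply $k$ indirect paths. Apart from at most two split blocks, each opposite block is therefore after $w$ or before $u$. A vertex $y$ in such a block gives $w\in\mathbf S_{uy}$ or $u\in\mathbf T_{yw}$, respectively. Using heaviness and $D\le2k$,

$$\sum_{(u,v)}d_{uv}\ge|J|\,(1/2-3\eta)n\ge(D+2\eta k)\,\frac{n^2}4 .$$

Call $(u,v)$ *exposed* if $d_{uv}\ge d^*$. The other pairs contribute at most $(D+\eta k)n^2/4$ to the sum. So at least $\eta n^2/40$ pairs are exposed.

*Step 2: forbidden events.* Call an unordered pair of vertices on opposite sides a *cell*. For an exposed pair $a=(u,v)$, let $\mathcal C_a$ consist of the *center* $uv$ and exactly $d^*$ cells chosen from

$$\{wv:w\in\mathbf S_{uv}\}\cup\{uw:w\in\mathbf T_{uv}\}.$$

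Thus $|\mathcal C_a|\le3k$. Let $E_a$ be the event that $F$ contains the center and at least $k$ other cells of $\mathcal C_a$.

Each of these other cells completes a path $u\to w\to v$, whose orientation is forced by $\Phi$ and $J$. So if $(\Phi,F,I)$ occurs, no $E_a$ holds. The events are increasing and have a common probability $\pi\ge n^{-1+\zeta}/2$, by Lemma B.6. Hence $\mu\ge\eta n^2\pi/40$.

*Step 3: dependence.* Every non-central cell of $\mathcal C_b$ is obtained from its center by replacing one endpoint with a neighbor in $J$. So each cell belongs to at most $3n^{1-\eta}$ of the sets $\mathcal C_b$, and $\mathcal C_a$ meets at most $9kn^{1-\eta}$ of them. Events with disjoint cell sets are independent.

Conditioning on $s$ cells multiplies the probability of an event by at most $2^s$. So if $\mathcal C_a$ and $\mathcal C_b$ share at most $q+1$ cells, then $\Pr[E_a\cap E_b]\le2^{q+1}\pi^2$.

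Suppose that $b\ne a$ and the two sets share at least $q+2$ cells. Sets with disjoint centers share at most two cells, so the centers have the form $xy$ and $x'y$. Every shared cell then has the form $wy$. Excluding $w\in\{x,x'\}$ leaves at least $q$ vertices $w$ with $wy\in\mathcal C_a$ that are neighbors of $x'$ in $J$. Any $q$ vertices have fewer than $q$ common neighbors in $J$. So for a given $a$, there are at most $2q(3k)^q$ such $b$. For these we use $\Pr[E_a\cap E_b]\le\pi$.

Since $k=O_\eta(\log n)$, the two cases give

$$\mu+\Delta\le\mu\,(\log n)^{O_\eta(1)}\big(1+\pi n^{1-\eta}\big).$$

It follows that

$$\frac{\mu^2}{2(\mu+\Delta)}\ge\frac{\min(n^2\pi,\ n^{1+\eta})}{(\log n)^{O_\eta(1)}}\ge n^{1+\zeta/2}.$$

Janson's inequality completes the proof. □

By (3) and (4), there are only $2^{O_\eta(n\log^2n)}$ graphs $I$ in total. Lemma B.7 shows that the heavy ones contribute at most $1$ to the sum in (2). This proves (2), and hence Theorem 4.2. □

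## C. Proofs for Large Interventions

For Theorem 5.1(1), let $\mathcal G$ be a random DAG on $1,\dots,n$ that contains each edge $u\to v$ with $u<v$ independently with probability $1/2$. Let $P$ be the probability that it is $k$-reduced. Then

$$2^{\binom n2}P\le N(n,k)\le n!\,2^{\binom n2}P .$$

It suffices to show that $\ln P=-(2/3+O(\sqrt\varepsilon))\varepsilon^3n^2$.

### C.1. Lower Bound

Put $a=\lfloor(k-1)/2\rfloor$ and divide the vertices into a first and a second half. Require each vertex of the first half to have at most $a$ children in that half. Require each vertex of the second half to have at most $a$ parents in that half.

Such a DAG is $k$-reduced. A pair within one half has $\kappa_{\mathcal G}\le a$. For $u$ in the first half and $v$ in the second, every indirect path meets a child of $u$ in the first half or a parent of $v$ in the second. So $\kappa_{\mathcal G}(u,v)\le2a<k$.

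The requirements are independent. In each half, their probabilities are $\Pr[\mathrm{Bin}(s,1/2)\le a]$ for $s=0,1,\dots,n/2+O(1)$. This probability is at least $1/2$ for $s\le2a$. For $s=2a+y$ with $0<y\le\varepsilon n+O(1)$, it is at least

$$\frac{2^{-s(1-H(a/s))}}{s+1}\ge\frac1n\exp\Big(-(1+O(\varepsilon))\frac{y^2}n\Big).$$

Here we used $s=(1/2+O(\varepsilon))n$ and $(1-H(1/2-x))\ln2=2x^2+O(x^4)$. Multiplying over both halves gives

$$\ln P\ge-(2/3+O(\varepsilon))\varepsilon^3n^2-O(n\log n).$$

### C.2. Upper Bound

Put $g=\lceil\varepsilon^{3/2}n\rceil$ and $m=\lfloor\varepsilon n\rfloor-3g$. Call $\mathcal G$ *well joined* if there is an edge between any two $g$-sets of which one lies entirely before the other. This fails with probability at most $4^n2^{-\varepsilon^3n^2}$. Since $\ln2>2/3$, that probability is within the required bound.

Suppose now that $\mathcal G$ is well joined and $k$-reduced. Greedily choose disjoint edges $u_i\to v_i$ for $i=1,\dots,m$, with $u_i$ among the first $g+i-1$ vertices and $v_i$ among the last $g+i-1$. This is possible because $g$ unused vertices are available at each end.

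For each $i$, we claim that there is a threshold $t_i$, with $u_i\le t_i<v_i$, such that

$$Y_i:=\#\{w\in(u_i,t_i]:u_i\to w\}+\#\{w\in(t_i,v_i):w\to v_i\}\le k+2g. \tag{5}$$

Let $\mathbf Z$ be a set of fewer than $k$ vertices that meets all indirect paths from $u_i$ to $v_i$. Let $t_i$ be the $g$-th child of $u_i$ in $(u_i,v_i)\setminus\mathbf Z$, or $v_i-1$ if there are fewer than $g$ such children. The first count in (5) includes at most $g$ vertices outside $\mathbf Z$. The second includes fewer than $g$. Otherwise an edge would join one of those children of $u_i$ to one of those parents of $v_i$, giving a path that avoids $\mathbf Z$. This proves (5).

There are at most $n^{3m}$ possible lists $(u_i,v_i,t_i)_{i\le m}$. Fix one, and regard the $Y_i$ as functions of the unconditioned random DAG. Then

$$\mathbb E Y_i=(v_i-u_i-1)/2\ge n/2-g-i.$$

So (5) implies $\mathbb EY_i-Y_i\ge x_i$, where $x_i=m-i$. Writing $Q=\sum_ix_i^2$, it follows that

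$$\sum_ix_i(\mathbb EY_i-Y_i)\ge Q. \tag{6}$$

The sum $\sum_ix_iY_i$ is a linear form in independent edge indicators. An indicator appears in two of the $Y_i$ only if its edge has the form $u_i\to v_j$, and it never appears in more than two. The squared coefficients therefore sum to at most

$$nQ+2\Big(\sum_ix_i\Big)^2\le(n+2m)Q .$$

By Hoeffding's inequality, (6) has probability at most $\exp(-2Q/(n+2m))$. Finally,

$$Q=m^3/3+O(n^2)=(1/3+O(\sqrt\varepsilon))\varepsilon^3n^3 .$$

A union bound over the lists gives $\ln P\le-(2/3-O(\sqrt\varepsilon))\varepsilon^3n^2+O(n\log n)$. This proves Theorem 5.1(1). □

### C.3. Above the Threshold

Let $\mathcal G$ now be uniform over all labelled DAGs. Deleting an edge preserves acyclicity. So, conditional on the status of all other ordered pairs, the edge $u\to v$ is present with probability at most $1/2$. Each out-degree is therefore stochastically dominated by $\mathrm{Bin}(n-1,1/2)$.

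If $k\ge n/2+\sqrt{n\ln n}$, Hoeffding's inequality and a union bound show that all out-degrees are below $k$ with probability at least $1-1/n$. In that case $\kappa_{\mathcal G}(u,v)<k$ for every pair, so $\mathcal G$ is $k$-reduced and equals $\mathrm{TC}_k(\mathcal G)$. By Lemma 3.2, every equivalent DAG contains $\mathcal G$. Every equivalent DAG is also contained in $\mathrm{TC}_k(\mathcal G)=\mathcal G$. This proves Theorem 5.1(2). □
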